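# Near-Linear Time Chamfer Registration via Lopsided Embeddings and Sparse Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Given sets $A,B$ of at most $n$ points in $\{1,\dots,\Phi\}^d$, Chamfer registration asks for the translation $t\in\mathbb R^d$ that minimizes $\mathrm{CH}_p(A+t,B)=\sum_{a\in A}\min_{b\in B}\|a+t-b\|_p$. One value of this function can be approximated in near-linear time, but known constant-factor algorithms for its minimum take quadratic time. We compute a $(1+\varepsilon)$-approximation to the *entire function*, and hence to its global minimum, in time $\tilde O(n)\cdot O(1/\varepsilon)^{d+2}$. For constant $\varepsilon$, this is near-linear in every fixed dimension and almost-linear for $d=o(\log n)$. The range of $d$ is best possible: under the randomized Exponential Time Hypothesis, no approximation scheme with a fixed polynomial running time exists for $d=O(\log n)$.

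In arbitrary dimension and for $1\le p\le 2$, we use lopsided embeddings to evaluate any translation with $n^{o(1)}$ approximate nearest neighbor queries, after almost-linear preprocessing. This gives a $(2+\varepsilon)c$-approximate Euclidean registration in time $\tilde O(dn^{1+1/(2c^2-1)+o(1)})$, saving a factor of $n^{1-o(1)}$. We also give an approximation scheme for rigid motions.

## 1 Introduction

The Chamfer distance compares two point sets by charging each point of the first for the distance to its nearest neighbor in the second. It was introduced for *matching*, where a template $A$ is moved over a scene $B$ until it fits [BTBW77, Bor88]. The basic form of this problem is

$$\min_{t\in\mathbb R^d}\ \mathrm{CH}_p(A+t,B),\qquad \mathrm{CH}_p(A+t,B):=\sum_{a\in A}\min_{b\in B}\|a+t-b\|_p .$$

With squared Euclidean distances and rigid motions, this is the objective of the Iterative Closest Point (ICP) method [BM92]. ICP finds only a local optimum. Global optima are usually sought by branch and bound [YLCJ16]. On a pixel grid one can also correlate $A$ with the distance transform of $B$, at a cost proportional to the volume $\Phi^d$ of the grid.

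When the sets do not move, the Chamfer distance is by now well understood. [BIJ+23] gave a $(1+\varepsilon)$-approximation in $O(nd\log(n)/\varepsilon^2)$ time for $\ell_1$ and $\ell_2$. For constant $\varepsilon$, [FI25] reduced the overhead to $\log\log n$ for $\ell_1$. [FW26] matched this for $\ell_2$, and handled $1<p<2$ through *lopsided embeddings*. These are linear maps that contract no relevant distance and expand distances little on average.

Registration has not seen the same progress. The recent work [HZZ26] obtains a $(2+\varepsilon)$-approximation in $\tilde O(n^2d/\varepsilon^3)$ time, and a $(2+\varepsilon)c$-approximation in $\tilde O(n^{2+1/(2c^2-1)}d/\varepsilon)$ time. To our knowledge, no subquadratic constant-factor approximation was known, even in the plane. This leaves open whether finding the best position is really harder than evaluating one position.

### 1.1 The Difficulty of Moving the Point Set

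Good candidates are easy to find. A random point $a\in A$ is likely to be close to $B$ in the optimal position, so one of the $n$ translations $b-a$ gives a constant-factor approximation. The hard part is to evaluate all of these candidates.

A uniform sample of $A$ does not suffice, because a few points may carry the whole cost. The algorithms above deal with this by importance sampling, based on a crude distance estimate for every $a\in A$. However, the costly points change with $t$, and writing down crude estimates for all candidates already takes $n^2$ time.

We draw the importance samples without computing these estimates. The key is that a lopsided embedding is *linear*, so it turns translations into translations. In the image, and after rounding to a grid, the statement "$a+t$ is far from $B$" says that a sum of two integers misses a fixed set. Convolution finds the few sampled points with this property for all candidates at once.

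### 1.2 Our Contributions

Table 1 lists our results. They also cover powers of the distances, including the squared Euclidean cost used by ICP.

**Table 1.** Chamfer registration for $n$ points in $d$ dimensions. Here $\rho$ is the query exponent of $c$-approximate nearest neighbor search, which is $1/(2c^2-1)$ in $\ell_2$.

| Algorithm / Reference | Setting | Approximation | Time Complexity |
|---|---|---|---|
| [HZZ26] | translations, $\ell_2$ | $2+\varepsilon$ | $\tilde O(n^2d/\varepsilon^3)$ |
| [HZZ26] | translations, $\ell_2$ | $(2+\varepsilon)c$ | $\tilde O(n^{2+\rho}d/\varepsilon)$ |
| **Theorem 3.6** | translations, $1\le p\le2$ | $(2+\varepsilon)c$ | $\tilde O(n^{1+\rho+o(1)}d/\varepsilon^3)$ |
| **Theorem 4.2** | all translations at once, any $p$ | $1+\varepsilon$ | $\tilde O(n)\cdot O(1/\varepsilon)^{d+2}$ |
| **Theorem 5.1** | rigid motions, $\ell_2$, fixed $d$ | $1+\varepsilon$ | $\tilde O(n^d/\varepsilon^{d^2+2})$ |
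| **Lower Bound (Theorem 5.3)** | translations, $d=O(\log n)$ | $1+\varepsilon$ | no fixed polynomial, under randomized ETH |

**General Case (Any Dimension).** We build a *translation oracle* (Theorem 3.4). For $1\le p\le 2$, it preprocesses $A$ and $B$ in almost-linear time. Given any $t\in\mathbb R^d$, it then estimates $\mathrm{CH}_p(A+t,B)$ from nearest neighbor queries at only $n^{o(1)}$ points of $A+t$. Global registration, up to a factor $2+\varepsilon$, therefore takes about as many nearest neighbor queries as one iteration of ICP.

**Low-Dimensional Case ($d=o(\log n)$).** The function $t\mapsto\mathrm{CH}_p(A+t,B)$ depends on all $n^2$ differences $b-a$. Nevertheless, in fixed dimension it is described up to a factor $1+\varepsilon$ by a quadtree of near-linear size, which the oracle builds in near-linear time. The tree gives the global optimum and all near-optimal placements of the template. The same holds for the symmetric Chamfer distance.

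**Extensions and Theoretical Limits.** For rigid motions we obtain time $\tilde O(n^d)$ for constant $\varepsilon$, whereas evaluating the $n^d$ natural candidates one by one takes $n^{d+1}$. We also prove that registration is at least as hard as bichromatic closest pair, and that approximation schemes with a fixed polynomial running time stop at $d=\Theta(\log n)$. For sets that do not move, such schemes exist in every dimension.

**Relation to Earlier Techniques.** The closest earlier technique is that of [CS98]. They use hashing modulo a random prime and the FFT for *Hausdorff* matching in fixed dimension, in near-linear time for translations and roughly $n^d$ time for rigid motions. We use their hashing, and recover mismatches by random isolation as in [CEPR10]. Our estimator is threshold sampling [DLT05], used in the spirit of precision sampling [AKO11]. Our contribution is to implement importance sampling for all translations with these tools, and to remove the exponential dependence on $d$ through lopsided embeddings.

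## 2 Preliminaries

### 2.1 The Registration Cost

Throughout, $A,B\subseteq\{1,\dots,\Phi\}^d$ are nonempty, $m=|A|\le n$, $|B|\le n$, and $\varepsilon\in(0,1)$. Translations are arbitrary real vectors. We use a real RAM with the floor function, elementary functions, and exact sampling. The notation $\tilde O$ hides factors polylogarithmic in $nd\Phi/\varepsilon$.

Fix constants $p\in[1,\infty]$ and $z\ge1$. We write $\|\cdot\|$ and $\mathrm{dist}$ for the $\ell_p$ norm and distance, and $\mathrm{dist}_\infty$ for the $\ell_\infty$ distance. For nonnegative numbers $(x_a)_{a\in A}$, let $\bar x=(\frac1m\sum_a x_a^z)^{1/z}$ be their power mean. Define

$$g(t)=\Big(\frac1m\sum_{a\in A}\mathrm{dist}(a+t,B)^z\Big)^{1/z},\qquad \mathsf{opt}=\min_t g(t).$$

For $z=1$ we have $g(t)=\mathrm{CH}_p(A+t,B)/m$. For $p=z=2$ it is the root-mean-square error minimized by ICP.

**Fact 2.1.** *Let $t,t'\in\mathbb R^d$, and let $t_0$ be a point of $\mathbb Z^d$ nearest to $t$.*

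1. $|g(t)-g(t')|\le\|t-t'\|$.
2. $\big|g(t)-\|t\|\big|\le d\Phi$.
3. *If $g(t)<1/(2n)$, then $g(t_0)=0$ and $g(t)=\|t-t_0\|$.*

*Proof.* Part 1 is Minkowski's inequality, and part 2 follows from $\|a-b\|\le d\Phi$. For part 3, every $a-b$ is integral, so $g(t)\ge\|t-t_0\|$. Hence $g(t_0)\le 2g(t)<1/n$. A nonzero value of $g$ at an integer point is at least $m^{-1/z}\ge1/n$, so $g(t_0)=0$. Part 1 then gives $g(t)\le\|t-t_0\|$. ∎

### 2.2 Approximate Nearest Neighbors

A *$c$-ANN structure* for $B$ defines, after randomized preprocessing, an answer for every query $y\in\mathbb R^d$. For each fixed $y$, the answer lies in $[\mathrm{dist}(y,B),\,c\cdot\mathrm{dist}(y,B)]$ with probability at least $1-1/(100n)$. We always assume $c=O(1)$.

**Lemma 2.2 (Adapted from [IM98, DIIM04, AR15, ALRW17]).**

1. *For constant $c>1$ and $1\le p\le2$, there is a $c$-ANN structure with preprocessing time $\tilde O(dn^{1+\rho+o(1)})$ and query time $\tilde O(dn^{\rho+o(1)})$. One may take any constant $\rho>1/c$, and $\rho=1/(2c^2-1)$ when $p=2$.*
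2. *For every $p$, there is a $(1+\varepsilon)$-ANN structure with preprocessing time $\tilde O(n)\cdot O(1/\varepsilon)^{d+1}$ and query time $\tilde O(d)$.*

The cited structures handle a single radius. As usual, we build one for each power of $1+\gamma$ between $1/2$ and $d\Phi/\gamma$ and use binary search. We take $\gamma=1/\log n$ in part 1 and $\gamma=\Theta(\varepsilon)$ in part 2. Below this range the nearest neighbor is found by rounding, and above it any point of $B$ will do.

### 2.3 Threshold Sampling

Let $K=2000\cdot9^z/\varepsilon^2$. Give each $a\in A$ the *threshold* $\theta_a=(mU_a/K)^{1/z}$, where the $U_a$ are independent and uniform in $(0,1)$. Then

$$\Pr[\theta_a\le\lambda]=\min(1,K\lambda^z/m)\quad\text{for all }\lambda\ge0.\tag{1}$$

For nonnegative numbers $(x_a)$ and a scale $r>0$, define

$$Z_r=\frac1m\sum_{a:\ x_a\ge\theta_a r}\max\big(x_a^z,\ mr^z/K\big).\tag{2}$$

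**Lemma 2.3.** *Fix $(x_a)$ independently of the thresholds. With probability at least $.99$, every power of two $r\ge\bar x$ satisfies $|Z_r-\bar x^z|\le\frac{\varepsilon}{3}(r/3)^z$.*

*Proof.* Let $\tau=mr^z/K$. By (1), the term of $a$ is present with probability $\min(1,x_a^z/\tau)$. So it has mean $x_a^z$ and variance at most $\tau x_a^z$. Thus $\mathbb E Z_r=\bar x^z$ and $\mathrm{Var}\,Z_r\le\bar x^zr^z/K$. By Chebyshev's inequality, the bound fails at scale $r$ with probability at most $\frac{9}{2000}(\bar x/r)^z$. These probabilities sum to less than $.01$. ∎

## 3 The General Case (Any Dimension)

To compute (2) for a translation $t$, we only need the points $a$ whose distance to $B$ exceeds their own threshold. Section 3.1 moves this search to a space of small dimension. Section 3.2 carries it out for many translations together.

### 3.1 Lopsided Embeddings into Very Few Coordinates

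**Definition 3.1.** Let $T:\mathbb R^d\to\mathbb R^k$ be linear and let $t\in\mathbb R^d$. Put $\delta_a=\mathrm{dist}(a+t,B)$ and $\delta'_a=\mathrm{dist}_\infty(Ta+Tt,TB)$. We call $T$ *$F$-lopsided at $t$* if $\delta'_a\ge\delta_a$ for every $a\in A$, and $\overline{\delta'}\le F\cdot g(t)$.

As in [Ind06, LLW23, FW26], we use $p$-stable matrices. We will pay $2^{O(k)}$ for the target dimension but only $F^z$ for the distortion, so we take $k$ far below $\log n$.

**Lemma 3.2.** *Let $1\le z\le p\le2$ and $k=\lceil\sqrt{\log n}\rceil$. There are $F=2^{O(\sqrt{\log n})}$ and a random matrix $T\in\mathbb R^{k\times d}$ with the following property. For each fixed $t$, with probability at least $.96$, $T$ is $F$-lopsided at $t$ and has entries bounded by $\mathrm{poly}(nd)$.*

*Proof.* Let $X$ be the symmetric $p$-stable variable with characteristic function $e^{-|u|^p}$. Its density is at most $1/\pi$, and $\Pr[|X|>y]\le Cy^{-p}$ for a constant $C\ge1$. Let $T_0$ have independent entries distributed as $X$. Set $T=\lambda T_0$ with $\lambda=(100n^2)^{1/k}$. The bound on the entries holds with probability $.99$. For fixed $v$, the coordinates of $T_0v$ are independent copies of $\|v\|X$.

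**(Lower Bound).** We have $\Pr[\|Tv\|_\infty<\|v\|]\le\lambda^{-k}=1/(100n^2)$. A union bound over the vectors $a+t-b$ shows that $\delta'_a\ge\delta_a$ for all $a$ with probability $.99$.

**(Upper Bound).** Let $b_a$ be a nearest neighbor of $a+t$. Define $Y_a$ by $\|T_0(a+t-b_a)\|_\infty^z=Y_a\delta_a^z$, with $Y_a=0$ if $\delta_a=0$. Since $z\le p$, we have $\Pr[Y_a>y]\le Ck/y$ for $y\ge1$.

With probability $.99$, no $Y_a$ exceeds $y_0=100Ckn$. Moreover, $\mathbb E\min(Y_a,y_0)\le1+Ck\ln y_0$. By Markov's inequality, with overall probability $.98$,

$$\sum_a(\delta'_a)^z\le\lambda^z\sum_aY_a\delta_a^z\le100\lambda^z(1+Ck\ln y_0)\sum_a\delta_a^z .$$

The claim follows because $\lambda=2^{O(\sqrt{\log n})}$. ∎

### 3.2 Listing Far Points by Convolution

**Lemma 3.3.** *Let $X,Y,S$ be sequences of at most $N$ points in $[-\Lambda,\Lambda]^k$. Let $M\ge1$ and $\gamma\in(0,1/2)$. In time $2^{O(k)}MN\cdot\mathrm{polylog}(N\Lambda/\gamma)$, one can compute for every $s\in S$ a list $L_s$ of $O(M\log(N/\gamma))$ points of $X$ with the following guarantee.*

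*If at most $M$ points $x\in X$ have $\mathrm{dist}_\infty(x+s,Y)>1$, then with probability at least $1-\gamma$, the list $L_s$ contains every $x\in X$ with $\mathrm{dist}_\infty(x+s,Y)\ge3$.*

*Proof.* Write $X=(x_1,x_2,\dots)$, apply floors coordinatewise, and let

$$W=\{\lfloor y\rfloor:y\in Y\}+\{-2,-1,0,1\}^k .$$

Call the index $i$ a *miss* for $s$ if $\lfloor x_i\rfloor+\lfloor s\rfloor\notin W$. Every coordinate of $(\lfloor x\rfloor+\lfloor s\rfloor-\lfloor y\rfloor)-(x+s-y)$ lies in $(-2,1)$. So a point at distance at most $1$ is not a miss, and a point at distance at least $3$ is a miss. It suffices to list all misses when there are at most $M$.

Let $Q=3\lceil\Lambda\rceil+3$, and encode $v\in\mathbb Z^k$ by $\langle v\rangle=\sum_{l}v_lQ^{l-1}$. The encoding is additive. If $0<\|v\|_\infty<Q$, then $0<|\langle v\rangle|<Q^k$. We perform $\lceil8M\ln(N/\gamma)\rceil$ independent rounds of the following steps.

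1. Choose $P$ uniformly among the first $2\cdot4^kNk\lceil\log_2Q\rceil$ primes. Keep each index $i$ independently with probability $1/(2M)$.
2. For $j\in\mathbb Z_P$, let $u[j]$ be the sum of the kept indices $i$ with $\langle\lfloor x_i\rfloor\rangle\equiv j$. Let $v[j]=0$ if $\langle w\rangle\equiv j$ for some $w\in W$, and $v[j]=1$ otherwise.
3. For each $s\in S$, compute $\sum_ju[j]\,v[j+\langle\lfloor s\rfloor\rangle]$. If this number is the index of a point of $X$, add that point to $L_s$.

**Runtime:** We have $P=2^{O(k)}N\,\mathrm{polylog}(N\Lambda)$, and the primes are found by a sieve. All sums in step 3 are entries of one cyclic correlation of length $P$, which the FFT computes in near-linear time. Each round adds at most one point to each list.

**Correctness:** Fix $s$ with at most $M$ misses. Call $i$ *visible* if $P$ divides none of the integers $\langle\lfloor x_i\rfloor+\lfloor s\rfloor-w\rangle$ for $w\in W$. Step 3 computes the sum of the kept visible indices, and only misses can be visible.

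For a miss $i$, these at most $4^kN$ integers are nonzero, and each has at most $k\log_2Q$ prime factors. So $i$ is visible with probability at least $1/2$. Independently, $i$ is the only kept miss with probability at least $1/(4M)$. Each round therefore lists $x_i$ with probability at least $1/(8M)$. A union bound over the misses finishes the proof. ∎

### 3.3 The Algorithm

The oracle must answer infinitely many translations, but we store lists for only $n$ of them. This suffices because, in the embedded space, a query is likely to lie within a constant multiple of its own cost from one of these $n$ translations. Almost all thresholds are much larger than that.

**Theorem 3.4 (Translation Oracle).** *Let $T\in\mathbb R^{k\times d}$ be a random matrix and let $1\le F\le\mathrm{poly}(nd)$. Suppose that for each fixed $t$, with probability at least $.96$, $T$ is $F$-lopsided at $t$ and has entries bounded by $\mathrm{poly}(nd)$. Suppose a $c$-ANN structure for $B$ is given.*

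*Then, for some $M=O(F^z/\varepsilon^2)$, we can preprocess $A,B$ in time $\tilde O(nkd+2^{O(k)}Mn)$ so that each fixed query $t\in\mathbb R^d$ receives an answer*

$$g(t)\le\hat g(t)\le(1+\varepsilon)c\cdot g(t)$$

*with probability at least $.9$. A query uses $\tilde O(M)$ ANN queries and $\tilde O(kd+2^{O(k)}+Md)$ further time.*

*Proof.* Replace $T$ by $cT$. Set $D=cF$ and $M=\lceil100K(3200D)^z\rceil$. The *scales* are the powers of two in $[1/(2n),\,8cd\Phi/\varepsilon]$.

**Preprocessing.**

1. Draw the thresholds $\theta_a$. The *head* is $H=\{a:\theta_a<3200D\}$. Split the other points into classes $A_j=\{a\notin H:2^j\le\theta_a<2^{j+1}\}$. Declare failure if $|H|>M$ or if $T$ violates the bound on its entries.
2. Choose a uniformly random anchor $a_0\in A$. The *sites* are the points of $S=TB-Ta_0$. For each scale $r$, store the sites by their cells in a grid of side $100Dr$.
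3. For each scale $r$ and each nonempty class $A_j$, let $w=2^jr/4$. Apply Lemma 3.3 to $(TA_j/w,\ TB/w,\ S/w)$ with parameter $M$. Take $\gamma$ to be $.01$ divided by the number of these calls.

**Query.** Let $x_a$ denote the answer of the ANN structure at $a+t$.

1. If $\|t\|\ge3d\Phi/\varepsilon$, return $\|t\|+d\Phi$.
2. Go through the scales $r$ in decreasing order. At each scale:
   - Pick a site $s$ from the $3^k$ grid cells around $Tt$, and fail if there is none.
   - Let $L$ be the union of $H$ and the lists stored for $s$ at scale $r$.
   - Compute $x_a$ for $a\in L$, and let $Z$ be the sum (2) restricted to $L$.
   - If $Z\ge(r/3)^z$, return $(1+\varepsilon/3)Z^{1/z}$.
3. If no scale returns an answer, return $\mathrm{dist}(t,\mathbb Z^d)$.

**Runtime:** There are $\tilde O(1)$ scales, and $O(\log n)$ classes because $\theta_a\le m$. All coordinates passed to Lemma 3.3 are bounded by $\mathrm{poly}(nd\Phi)$. The bounds follow from that lemma.

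**Correctness:** The answer in step 1 is correct by Fact 2.1(2). So assume $\|t\|<3d\Phi/\varepsilon$. Define $\delta_a,\delta'_a$ as in Definition 3.1 for the rescaled $T$, and let $G=\bar x$. With probability at least $.95$ over $T$ and the ANN structure, the entries of $T$ are bounded and

$$\delta_a\le x_a\le c\,\delta_a\le\delta'_a\ \text{ for all }a,\qquad \overline{\delta'}\le D\,g(t)\le DG .$$

Fix such an outcome. Then $g(t)\le G\le c\,g(t)$. Each of the following events has probability at least $.99$.

- (E1) $|H|\le M$.
- (E2) At most $M$ points have $\delta'_a>\theta_aG/16$.
- (E3) $\delta'_{a_0}\le100DG$.
- (E4) The conclusion of Lemma 2.3 holds for $(x_a)$.

Indeed, by (1) the expected counts in (E1) and (E2) are at most $K(3200D)^z$ and $K(16D)^z$. So (E1)–(E3) follow from Markov's inequality. Assume all four events.

We claim that $Z=Z_r$ at every scale $r\ge G$. By (E3), some site is within $\ell_\infty$ distance $100Dr$ of $Tt$. So the query finds a site $s$, and $\|s-Tt\|_\infty\le200Dr$. For $a\in A_j$ we have $\theta_ar/8<w\le\theta_ar/4$. Since $\theta_a\ge3200D$, this gives $\|s-Tt\|_\infty<w/2$. Therefore

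$$\mathrm{dist}_\infty(Ta+s,TB)>w\ \Longrightarrow\ \delta'_a>w/2>\theta_aG/16,$$

$$x_a\ge\theta_ar\ \Longrightarrow\ \delta'_a\ge4w\ \Longrightarrow\ \mathrm{dist}_\infty(Ta+s,TB)\ge3w .$$

By the first line and (E2), the hypothesis of Lemma 3.3 holds for $s$. The choice of $s$ does not depend on the randomness of that lemma. So with probability $.99$, all lists used at scales $r\ge G$ are complete. By the second line, $L$ then contains every point that appears in (2), which proves the claim.

Next we show that the query visits only scales $r\ge G$. The largest scale is at least $4cd\Phi/\varepsilon\ge G$. If the query passes a scale $r\ge G$ without returning, then (E4) gives

$$G^z<\tfrac43(r/3)^z\le(r/2)^z .$$

So the next scale is also at least $G$.

Suppose the query returns at scale $r$. Then $|Z_r-G^z|\le\frac\varepsilon3Z_r$, so the answer lies in $[G,(1+\varepsilon)G]$. Suppose instead that it passes the smallest scale. Then $g(t)\le G<1/(2n)$, and the answer is exact by Fact 2.1(3). The failure probabilities add up to at most $.1$. ∎

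**Remark 3.5.** The median of $O(\log(1/\gamma))$ independent copies, each with its own $T$ and ANN structure, fails on a fixed query with probability at most $\gamma$.

Combining the oracle with the random anchors of Section 1.1 gives a registration algorithm in every dimension.

**Theorem 3.6.** *Let $1\le z\le p\le2$. With probability $.9$, one can find a translation $t$ with $g(t)\le(2+\varepsilon)c\cdot\mathsf{opt}$ using $q=\tilde O(n2^{O(\sqrt{\log n})}/\varepsilon^3)$ queries to $\tilde O(1)$ independent $c$-ANN structures, and $O(qd)$ further time. For constant $c>1$ and $\rho$ as in Lemma 2.2, the total time is $\tilde O(dn^{1+\rho+o(1)}/\varepsilon^3)$.*

*Proof.* Sample $\lceil10/\varepsilon\rceil$ points of $A$ uniformly. The candidates are the translations $b-a$ with $b\in B$ and $a$ sampled. Evaluate them all by Theorem 3.4, using Lemma 3.2 and Remark 3.5. Return the one with the smallest estimate.

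Let $t^*$ be optimal. By Markov's inequality, a random $a$ has $\mathrm{dist}(a+t^*,B)\le(1+\varepsilon)\mathsf{opt}$ with probability at least $\varepsilon/2$. So with probability $.99$, some candidate is within $(1+\varepsilon)\mathsf{opt}$ of $t^*$. By Fact 2.1(1), its cost is at most $(2+\varepsilon)\mathsf{opt}$. The returned candidate thus costs at most $(1+\varepsilon)(2+\varepsilon)c\cdot\mathsf{opt}$. Rescaling $\varepsilon$ completes the proof. ∎

Taking $c$ close to $1$ gives a $(2+\varepsilon)$-approximation in truly subquadratic time for every constant $\varepsilon$.

## 4 The Low-Dimensional Case ($d=o(\log n)$)

In low dimension we can remove the factor $2$ and describe $g$ on all of $\mathbb R^d$. The description resembles an approximate Voronoi diagram [Har01], which corresponds to the case $|A|=1$.

### 4.1 Quadtree Analysis in Translation Space

For an axis-parallel cube $Q$, let $t_Q$ be its center and $\Delta_Q$ its $\ell_p$ diameter. Call $Q$ *low* if $g(t_Q)<\Delta_Q/\varepsilon$. On a cube that is not low, $g$ is nearly constant. The next lemma shows that low cubes are rare.

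**Lemma 4.1.** *Every grid of congruent cubes contains at most $2n(8e/\varepsilon)^d$ low cubes.*

*Proof.* Let $\Delta$ be the diameter of the cubes and let $r=2\Delta/\varepsilon$. By Fact 2.1(1), low cubes lie inside $\Omega=\{t:g(t)\le r\}$. For $t\in\Omega$, at least half of the points $a$ satisfy $\mathrm{dist}(a+t,B)\le2r$. Let $V$ be the volume of an $\ell_p$ ball of radius $2r$. Integrating over $t$ gives

$$\frac{\mathrm{vol}(\Omega)}2\le\frac1m\sum_{a\in A}\mathrm{vol}\{t:\mathrm{dist}(a+t,B)\le2r\}\le nV .$$

This ball lies in an $\ell_1$ ball of radius $2rd^{1-1/p}$. Hence $V\le(4rd^{1-1/p})^d/d!\le(4er/d^{1/p})^d$. Each cube has volume $(\Delta/d^{1/p})^d$, and the bound follows. ∎

### 4.2 Algorithm for All Translations

**Theorem 4.2 (Near-Linear Chamfer Registration).** *Let $p\in[1,\infty]$ and $z\ge1$. In time $\tilde O(n)\cdot O(1/\varepsilon)^{d+2}$, one can compute a quadtree and a translation $\hat t$ such that, with probability $.9$:*

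1. *for all $t\in\mathbb R^d$ simultaneously, a lookup taking $\tilde O(d)$ time returns $(1\pm\varepsilon)g(t)$;*
2. $g(\hat t)\le(1+\varepsilon)\mathsf{opt}$.

*Proof.* We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, assuming $\varepsilon\le1/4$. The map $T=d\cdot I$ is $d$-lopsided at every $t$. So Theorem 3.4 and Lemma 2.2(2), each applied with accuracy $\varepsilon/3$, give estimates $g\le\hat g\le(1+\varepsilon)g$.

The root of the quadtree is $[-3d\Phi/\varepsilon,3d\Phi/\varepsilon]^d$. Label each node $Q$ with $\hat g(t_Q)$. Split it into $2^d$ equal cubes if

$$\hat g(t_Q)<\Delta_Q/\varepsilon\qquad\text{and}\qquad\Delta_Q>\varepsilon/(8n).$$

**Runtime:** The tree has $\tilde O(1)$ levels. Let $\mathcal Q$ consist of the root and the children of all low cubes on these levels. This family is deterministic, and $|\mathcal Q|=\tilde O(n)(16e/\varepsilon)^d$ by Lemma 4.1.

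With $\tilde O(d)$ copies in Remark 3.5, the estimates at the centers of all cubes of $\mathcal Q$ are correct with probability $.9$. By induction on the level, only low cubes are then split, and every node belongs to $\mathcal Q$. We abort if the tree exceeds this size bound. Each node costs $\tilde O(2^{O(d)}/\varepsilon^2)$ time, and the preprocessing also fits within the stated bound.

**Correctness:** Outside the root, $\|t\|$ is a valid answer by Fact 2.1(2). Otherwise $t$ lies in a leaf $Q$ of one of two kinds.

- If $\Delta_Q\le\varepsilon\hat g(t_Q)$, then Fact 2.1(1) gives $(1-2\varepsilon)\hat g(t_Q)\le g(t)\le(1+\varepsilon)\hat g(t_Q)$. We return the label.
- Otherwise $\Delta_Q\le\varepsilon/(8n)$, and $g(t)<2\Delta_Q/\varepsilon\le1/(4n)$. Fact 2.1(3) then gives $g(t)$ exactly.

If there is a leaf of the second kind, rounding its center gives $\hat t$ with $g(\hat t)=0$. If not, let $\hat t$ be the center of the leaf with the smallest label. By Fact 2.1(2), an optimal translation has norm at most $2d\Phi$, so it lies in some leaf $Q$. Then $g(\hat t)\le\hat g(t_Q)\le\mathsf{opt}/(1-2\varepsilon)$. ∎

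**Remark 4.3.** The same proof applies to the symmetric cost, which is the average of the costs from $A+t$ to $B$ and from $B$ to $A+t$. This function is $1$-Lipschitz, is at least $g/2$, and can be estimated with two oracles. It satisfies Fact 2.1 with $1/(4n)$ in place of $1/(2n)$.

## 5 Extensions and Theoretical Limits

We now allow rotations, and then show why the results of Sections 3 and 4 take different forms. The proofs appear in Appendix A.

### 5.1 Rigid Motions and ICP

For an orientation-preserving Euclidean isometry $\phi$, let $g(\phi)$ be the power mean of the distances $\mathrm{dist}(\phi a,B)$. Aligning $d$ suitable pairs of points is known to give a constant-factor approximation [JMKF21]. Once $d-1$ pairs are fixed, only a rotation about an axis remains, and in cylindrical coordinates this is a translation.

**Theorem 5.1.** *Let $p=2$, and fix $d\ge2$ and $z\ge1$. With probability $.9$, one can find a rigid motion $\hat\phi$ with $g(\hat\phi)\le(1+\varepsilon)\min_\phi g(\phi)$ in time $\tilde O(n^d/\varepsilon^{d^2+2})$.*

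### 5.2 Lower Bounds in High Dimension

For sets that do not move, the Chamfer distance can be estimated without solving a closest pair problem. This is no longer true under translations.

**Theorem 5.2.** *For every $p\in[1,\infty]$, $z\ge1$ and $c\ge1$, the problem of $c$-approximating the bichromatic closest pair distance in $\ell_p^d$ reduces in linear time to $c$-approximate registration in $\ell_p^{d+1}$.*

Our second bound uses the following *clique hypothesis*: for every $C$ there is a $q$ such that no randomized algorithm detects $q$-cliques in $N$-vertex graphs in time $O(N^C)$. It follows from the randomized Exponential Time Hypothesis by the reduction of [CHKX06].

**Theorem 5.3.** *Assume the clique hypothesis, and fix $p\in[1,\infty)$ and $z\ge1$. For every $C$ there are constants $\varepsilon,\kappa>0$ such that no randomized $O(n^C)$-time algorithm $(1+\varepsilon)$-approximates $\mathsf{opt}$ on all instances with $d,\Phi\le\kappa\log n$.*

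Thus registration has an almost-linear time approximation scheme for $d=o(\log n)$, and no scheme with a fixed polynomial running time for $d=O(\log n)$.

## 6 Conclusion

In fixed dimension, the Chamfer distance can be approximated at all translations in about the time needed for one. In arbitrary dimension, the linearity of lopsided embeddings reduces global registration to $n^{1+o(1)}$ nearest neighbor queries, at the price of a factor $2+\varepsilon$.

Some limitations remain. Our running times depend polylogarithmically on the coordinate range, and we have not implemented the algorithms. The high-dimensional oracle has an overhead of $2^{O(\sqrt{\log n})}$, which may be reducible to $\mathrm{polylog}(n)$. The near-linear bound applies only to translations.

## References

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

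[AR15] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[BIJ+23] A. Bakshi, P. Indyk, R. Jayaram, S. Silwal, and E. Waingarten. A near-linear time algorithm for the Chamfer distance. *NeurIPS*, 2023.

[BM92] P. Besl and N. McKay. A method for registration of 3-D shapes. *IEEE TPAMI*, 1992.

[Bor88] G. Borgefors. Hierarchical chamfer matching: a parametric edge matching algorithm. *IEEE TPAMI*, 1988.

[BTBW77] H. Barrow, J. Tenenbaum, R. Bolles, and H. Wolf. Parametric correspondence and chamfer matching: two new techniques for image matching. *IJCAI*, 1977.

[CEPR10] R. Clifford, K. Efremenko, E. Porat, and A. Rothschild. Pattern matching with don't cares and few errors. *JCSS*, 2010.

[CHKX06] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

[CS98] D. Cardoze and L. Schulman. Pattern matching for spatial point sets. *FOCS*, 1998.

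[DIIM04] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

[DLT05] N. Duffield, C. Lund, and M. Thorup. Learn more, sample less: control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 2005.

[FI25] Y. Feng and P. Indyk. Even faster algorithm for the Chamfer distance. *ICALP*, 2025.

[FW26] Y. Feng and D. P. Woodruff. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151, 2026.

[Har01] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. *FOCS*, 2001.

[HZZ26] G. Halevi, D. Zhang, and J. Zhang. Approximate algorithms for Chamfer distance under translation. arXiv:2605.25280, 2026.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

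[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.

[JMKF21] I. Jubran, A. Maalouf, R. Kimmel, and D. Feldman. Provably approximated point cloud registration. *ICCV*, 2021.

[LLW23] Y. Li, H. Lin, and D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. *COLT*, 2023.

[YLCJ16] J. Yang, H. Li, D. Campbell, and Y. Jia. Go-ICP: a globally optimal solution to 3D ICP point-set registration. *IEEE TPAMI*, 2016.

## Appendix A: Delayed Proofs from Section 5

### A.1 Proof of Theorem 5.1

Constants in this proof may depend on $d$. Let $\phi^*$ be an optimal motion, and write $\mathsf{opt}=g(\phi^*)\le d\Phi$. Let $\eta=1/(C_0n\Phi^d)$ for a sufficiently large constant $C_0$. Steps 1–3 find a motion of cost at most $(1+O(\varepsilon))\max(\mathsf{opt},\eta)$. Step 4 removes $\eta$.

**Step 1. Anchors.** Let $h_1\equiv1$. For $i\ge2$, let $h_i(a)$ be the distance from $a$ to the affine hull of the earlier anchors $a_1,\dots,a_{i-1}$. Choose $a_i\in A$ with probability proportional to $h_i(a)^z$. Stop after $d$ anchors, or earlier if their affine hull contains $A$. Let $q\le d$ be their number, and put $\kappa_i=h_i(a_i)/\overline{h_i}$.

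Any function $f\ge0$ on $A$ that is determined by the earlier anchors satisfies $\mathbb E[(f(a_i)/\kappa_i)^z]\le\bar f^z$. Let $C=100d^2$. By Markov's inequality, with probability $.99$,

$$\mathrm{dist}(\phi^*a_i,B)\le C\kappa_i\,\mathsf{opt}\ \ (i\le q),\qquad h_j(a_i)\le C\kappa_i\overline{h_j}\ \ (j<i\le q).\tag{3}$$

**Step 2. Candidates.** We repeat the following for every power of two $\lambda\in[\eta,2d\Phi]$. For each $i$, take an independently and uniformly shifted grid of side $\varepsilon\lambda\kappa_i/\sqrt d$. Let $Y_i$ be the set of its points within distance $(C+1)\lambda\kappa_i$ of $B$. Then $|Y_i|=O(n/\varepsilon^d)$. Almost surely, every tuple $y\in Y_1\times\dots\times Y_q$ is affinely independent.

The candidate $\phi_y$ is a rigid motion that sends $a_1$ to $y_1$, and sends the Gram–Schmidt frame of $(a_i-a_1)_{i\ge2}$ to that of $(y_i-y_1)_{i\ge2}$. This determines $\phi_y$ on $A$.

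Consider the value of $\lambda$ with $\lambda/2<\max(\mathsf{opt},\eta)\le\lambda$. By (3), some tuple has $\|y_i-\phi^*a_i\|\le\varepsilon\lambda\kappa_i$ for all $i$. We claim that $g(\phi_y)\le\mathsf{opt}+O(\varepsilon\lambda)$ for this tuple.

We move from $\phi^*$ to $\phi_y$ one anchor at a time. Let $\psi_1$ be $\phi^*$ followed by the translation taking $\phi^*a_1$ to $y_1$. Its length is some $\alpha_1\le\varepsilon\lambda$.

For $i\ge2$, the motion $\psi_{i-1}$ maps the affine hull of $a_1,\dots,a_{i-1}$ onto the affine hull $E$ of $y_1,\dots,y_{i-1}$. Let $u$ and $v$ be the components of $\psi_{i-1}a_i-y_1$ and $y_i-y_1$ orthogonal to $E$. Then $\|u\|=h_i(a_i)$. Since $E$ has codimension at least two, there is a planar rotation that fixes $E$ pointwise and turns the direction of $u$ into that of $v$. Let $\psi_i$ be $\psi_{i-1}$ followed by this rotation. It moves each point $\psi_{i-1}a$ by at most $\alpha_ih_i(a)$, where

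$$\alpha_i=\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|\psi_{i-1}a_i-y_i\|}{h_i(a_i)}\le\frac{2}{h_i(a_i)}\Big(\varepsilon\lambda\kappa_i+\sum_{j<i}\alpha_jh_j(a_i)\Big).$$

By (3), $\alpha_i\overline{h_i}\le2\varepsilon\lambda+2C\sum_{j<i}\alpha_j\overline{h_j}$. Hence $\alpha_i\overline{h_i}=O(\varepsilon\lambda)$ for all $i$. The motion $\psi_q$ agrees with $\phi_y$ on $A$. Minkowski's inequality gives $g(\phi_y)\le\mathsf{opt}+\sum_i\alpha_i\overline{h_i}$, which proves the claim.

**Step 3. Evaluation.** We use the $(1+\varepsilon)$-ANN structure of Lemma 2.2(2). If $q<d$, evaluating each candidate with $m$ queries is fast enough. So let $q=d$ and fix $y_1,\dots,y_{d-1}$. The $O(n/\varepsilon^d)$ candidates with this prefix consist of one motion $\phi_0$ followed by rotations about a common $(d-2)$-dimensional axis.

Use cylindrical coordinates $(u,\varrho,\vartheta)$ about this axis, with origin $y_1$. Given a length $w$, let ring $0$ be $\{\varrho<2w\}$, and let ring $i\ge1$ be $\{2^iw\le\varrho<2^{i+1}w\}$. For ring $i$ we use the chart

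$$(u,\varrho,\vartheta)\mapsto(u/w,\ \varrho/w,\ 2^i\vartheta/\pi).$$

All angles are taken in $[0,2\pi)$. Each $b\in B$ is entered four times, with angles $\vartheta_b+2\pi l$ for $l=-1,0,1,2$. In this chart the rotations are translations.

If points $x$ and $b$ have angular distance $\omega\in[0,\pi]$, then

$$\max\big(\|u_x-u_b\|,\ |\varrho_x-\varrho_b|,\ \varrho_x\omega/\pi\big)\le\|x-b\|\le\|u_x-u_b\|+|\varrho_x-\varrho_b|+\varrho_x\omega .$$

Let $x$ lie in ring $i$. If $\mathrm{dist}(x,B)\le w$, then its $\ell_\infty$ distance to $B$ in the chart is at most $1$. If $\mathrm{dist}(x,B)\ge30\sqrt d\,w$, then that distance is at least $3$. So, for any subset of $\phi_0A$, we can apply Lemma 3.3 once per ring with the candidate angles as $S$. For each candidate, this lists all points at distance at least $30\sqrt d\,w$, provided at most $M$ are at distance more than $w$.

Now run the procedure of Theorem 3.4 with these lists, and with no embedding or anchor. Each candidate is its own site, and the head is $\{a:\theta_a<1\}$. Every candidate costs $O(\Phi)$, so we let the scales be the powers of two from $\eta$ up to $O(\Phi)$. If all scales are passed, we return $\eta$. For class $A_j$ and scale $r$ we take $w=2^jr/(60\sqrt d)$, which leaves $\tilde O(1)$ nonempty rings.

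Fix a candidate, with true distances $\delta_a$ and ANN answers $x_a\le2\delta_a$. For $a\in A_j$,

$$x_a\ge\theta_ar\ \Longrightarrow\ \delta_a\ge30\sqrt d\,w,\qquad\qquad\delta_a>w\ \Longrightarrow\ \delta_a>\theta_ar/(120\sqrt d).$$

By (1), both the head and the set $\{a:\delta_a>\theta_a\bar x/(120\sqrt d)\}$ have expected size $O(K)$. So the analysis of Theorem 3.4 applies with $M=O(K)$. The estimate lies between $g(\phi_y)$ and $(1+O(\varepsilon))\max(g(\phi_y),\eta)$.

We amplify by medians so that all estimates are correct with probability $.99$, and return the candidate with the smallest estimate. Each prefix takes $\tilde O(n/\varepsilon^{d+2})$ time. There are $\tilde O((n/\varepsilon^d)^{d-1})$ prefixes, which gives the stated bound.

**Step 4. Exact matches.** After rescaling $\varepsilon$, we are done unless $\mathsf{opt}<\eta$. In that case the returned motion $\phi$ has $g(\phi)\le2\eta$. So each $\phi a$ is within $2n\eta$ of a point $b_a\in B$, which we find by rounding.

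Compare the vectors $a-a_1$ with the vectors $b_a-b_{a_1}$. Corresponding inner products and $d\times d$ determinants are integers that differ by $O(n\eta\Phi^{d-1})<1$, so they are equal. Hence $a\mapsto b_a$ extends to a rigid motion of cost zero. We can test for such an extension and compute it by linear algebra in $\tilde O(n)$ time. We return it whenever it exists. ∎

### A.2 Proof of Theorem 5.2

In both reductions, a common shift of $A$ and $B$ makes all coordinates positive.

Let $X,Y\subseteq\{1,\dots,\Phi\}^d$ have closest pair distance $\lambda$, and let $L=d\Phi\ge\lambda$. Set

$$A=\{0,\ Le_{d+1}\},\qquad B=(X\times\{0\})\cup(Y\times\{L\}).$$

For any $t$, let $b$ and $b'$ be nearest neighbors of $t$ and $t+Le_{d+1}$. The two distances sum to at least $\|b'-b-Le_{d+1}\|$. This is at least $\lambda$ if $b$ comes from $X$ and $b'$ from $Y$, and at least $L$ otherwise. Thus $g(t)\ge\lambda/2$. The midpoint of a closest pair attains this value, so $\mathsf{opt}=\lambda/2$. Finally, the cost of any given translation can be computed in linear time because $|A|=2$. ∎

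### A.3 Proof of Theorem 5.3

We may assume $C\ge2$. Choose $q\ge3$ so that $q$-clique has no randomized $O(N^{2C})$-time algorithm. Constants below may depend on $q,p,z$.

Take an $N$-vertex graph with at least one edge. Assign its vertices codewords in $\{\pm1\}^L$, with $L=O(\log N)$, such that any two differ in at least $L/4$ positions. Random codewords have this property with high probability.

**Step 1. A separable problem.** View $\mathbb R^{qL}$ as $q$ blocks of length $L$. For $1\le i<j\le q$ and $\sigma\in\{\pm1\}$, define a set $X_{ij\sigma}$ with one vector for each ordered edge $(u,v)$. This vector has the codeword of $u$ in block $i$, the codeword of $v$ in block $j$, and $\sigma$ in every other coordinate. There are $\nu=q(q-1)$ such sets. Let

$$\Gamma=\min_t\sum_X\mathrm{dist}(t,X)^p .$$

Select one vector from each set. If the $\nu$ selected entries in some coordinate sum to $s$, then the best choice of that coordinate of $t$ costs

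$$f(s)=\min_{x}\ \frac{\nu+s}2|1-x|^p+\frac{\nu-s}2|1+x|^p .$$

The function $f$ is even. It is concave, being a minimum of linear functions. We have $f(0)=\nu$, and $f(s)<\nu$ for $s\ne0$ because the derivative at $x=0$ is $-ps$. So $f$ is strictly decreasing on $[0,\nu]$.

In each coordinate the entries $\sigma$ cancel in pairs, and $2q-2$ codeword bits remain. Hence $|s|=2q-2$ if these bits agree, and $|s|\le2q-4$ otherwise. If the graph has a $q$-clique, selecting its edges gives $\Gamma=\Gamma_0:=qLf(2q-2)$. If it has none, every selection puts two different codewords in some block. In that case

$$\Gamma\ge\Gamma_0+\gamma L,\qquad\text{where }\gamma=\tfrac14\big(f(2q-4)-f(2q-2)\big)>0 .$$

**Step 2. The registration instance.** Let $H=\lceil(JL)^{1/p}\rceil$ for a large constant $J$, and let $R=2\nu(qL+H)$. Number the $2\nu$ pairs $(X,\tau)$, with $\tau\in\{\pm1\}$, by $l=1,\dots,2\nu$. In $\mathbb R^{qL}\times\mathbb R\times\mathbb R$, put

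$$a_l=(0,0,3Rl),\qquad B_l=X\times\{\tau H\}\times\{3Rl\}.$$

Let $A=\{a_l\}$ and $B=\bigcup_lB_l$. We may take $n=\Theta(N^2)$, and then $d,\Phi=O(\log n)$.

Since $g(0)\le qL+H$, every distance at an optimal translation is at most $R$. The first and last points of $A$ then force the last coordinate of that translation into $[-R,R]$. So the nearest neighbor of $a_l+t$ lies in $B_l$, and

$$2\nu\,\mathsf{opt}^z=\min_t\sum_l\mathrm{dist}(a_l+t,B_l)^z .$$

In this sum the last coordinate of $t$ is best set to $0$. The sum is convex and even in the second-to-last coordinate, so that coordinate is also best set to $0$. Clipping the remaining coordinates to $[-1,1]$ increases no distance. Therefore

$$\nu\,\mathsf{opt}^z=\min_{t\in[-1,1]^{qL}}\sum_X\big(H^p+\mathrm{dist}(t,X)^p\big)^{z/p}.$$

**Step 3. The gap.** Let $\xi=L/H^p$, which lies in $[2^{-p}/J,\ 1/J]$. On the cube $[-1,1]^{qL}$ we have $\mathrm{dist}(t,X)^p\le2^pqL$. Taylor expansion gives

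$$\nu\,(\mathsf{opt}/H)^z=\nu+\frac zp\cdot\frac{\Gamma}{L}\,\xi\pm O(\xi^2).$$

For a sufficiently large constant $J$, the two cases of Step 1 therefore differ by at least $z\gamma\xi/(2p)$. This is a positive constant, and the expression itself is $O(1)$. So, for some constant $\varepsilon>0$, a $(1+\varepsilon)$-approximation to $\mathsf{opt}$ decides whether the graph has a $q$-clique. An $O(n^C)$-time algorithm would do this in time $O(N^{2C})$, contradicting the choice of $q$. ∎
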